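# On verifying non-regular expectations: one membership query rules out polynomial space

Claude

*Autonomous unpublished manuscript*

## Abstract

In public observation logic (POL), each possible world carries a regular set of expected observations. Chakraborty, Ghosh, Ghosh and Schwarzentruber proved that POL model checking is PSPACE-complete, and asked about richer languages of expectations. We study expectations given by nondeterministic finite automata that write a word while reading an observation and then ask whether that word belongs to a fixed language $L$. For **every** non-regular $L$, a single yes/no query makes model checking EXPSPACE-hard, already for one world and a fixed formula. The PSPACE bound therefore survives exactly when $L$ is regular. With two query tapes, model checking is undecidable for every non-regular $L$. If some word has pairwise distinct powers in the syntactic monoid of $L$, one query with a positive answer suffices for undecidability.

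## 1 Introduction

Many expectations are slightly more than regular. The scenarios in [1] readily produce such cases.

- A traveller may expect a green phase to last no longer than the red phase that follows it.
- An agent watching a drone may expect it to return to its base, or never to perform the same sequence of moves twice in a row.

Public observation logic [2] describes what agents learn when they discard the worlds whose expectations conflict with what they see. Chakraborty et al. [1] showed that its model checking problem is PSPACE-complete. Their algorithm relies on a regular expectation having finitely many residues, each with a short description. They list richer expectations among the directions left to investigate.

Arbitrary context-free expectations give undecidability, since POL can express language inclusion. One might still hope to add a single, carefully chosen non-regular condition and keep the PSPACE bound. We rule this out when the condition is accessed through a finite transducer.

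Fix a language $L$. An expectation is now a nondeterministic finite automaton with $k$ write-only tapes, which may ask at the end of a run whether their contents lie in $L$. Call $L$ *periodic* if each word has only finitely many distinct powers in the syntactic monoid of $L$. Table 1 summarises the results.

| Language $L$ | One yes/no query | Two yes/no queries |
|---|---|---|
| regular | in PSPACE [1] | in PSPACE [1] |
| non-regular and periodic | **EXPSPACE-hard** (Th. 1) | **undecidable** (Th. 3) |
| not periodic | **undecidable** (Th. 2) | **undecidable** (Th. 3) |

*Table 1: POL model checking when expectations may query $L$.*

The main result is Theorem 1. Its hardness does not come from the difficulty of deciding membership in $L$: the reduction depends only on the alphabet of $L$.

**Outline.** Section 2 fixes the definitions. Section 3 states the results and the ideas behind them. Section 4 applies them to concrete expectations. Section 5 discusses earlier work, and Section 6 concludes. Complete proofs are in the appendix.

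## 2 Background and Preliminaries

### 2.1 Observations

The *residue* of a language $X$ by a word $w$ is $X\backslash w=\{v\mid wv\in X\}$. Throughout, $L\subseteq\Delta^*$ is a fixed language over a finite alphabet. All auxiliary letters are taken from outside $\Delta$.

We write $x\equiv x'$ when $L\backslash x=L\backslash x'$. By the Myhill–Nerode theorem, $L$ is regular iff $\equiv$ has finitely many classes. The *depth* $\|x\|$ is the least length of a word equivalent to $x$.

**Definition 1 (Periodic language).** $L$ is *periodic* if for every $y\in\Delta^*$ there are $m<m'$ such that
$$xy^mv\in L\iff xy^{m'}v\in L\qquad\text{for all }x,v\in\Delta^*.$$

**Definition 2 (Query automaton).** A *$k$-query automaton* over an alphabet $\Sigma$ is a nondeterministic finite automaton (NFA), with $\varepsilon$-transitions, equipped with $k$ initially empty tapes.

- A transition may append a word over $\Delta$ to each tape.
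- Each final state prescribes an answer, yes or no, for each tape.
- A run accepts if it ends in a final state that answers correctly, for each tape, whether its content is in $L$.

The automaton is *positive* if every prescribed answer is yes.

Positive one-query automata accept exactly the images of $L$ under rational transductions. These form the *full trio* generated by $L$.

Query automata are closed under union and under intersection with NFAs, with polynomial growth. They can ignore a query by allowing both answers. When $L\neq\emptyset$, a positive automaton can ignore it by writing a fixed word of $L$.

### 2.2 Models

A model $\mathcal M=\langle S,\sim,V,\mathit{Exp}\rangle$ consists of a finite set of worlds, an equivalence relation $\sim_i$ for each agent, a valuation, and a non-empty language $\mathit{Exp}(s)\subseteq\Sigma^*$ for each world.

A world $s$ *survives* $w$ if $\mathit{Exp}(s)\backslash w\ne\emptyset$. The updated model $\mathcal M|_w$ keeps the surviving worlds and replaces their expectations by these residues.

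### 2.3 Public observation logic

Formulas are those of [1, 2]:
$$\varphi::=\top\mid p\mid\neg\varphi\mid\varphi\wedge\varphi\mid K_i\varphi\mid[\pi]\varphi .$$
Here $\pi$ is an ordinary regular expression, and $K_i$ quantifies over the $\sim_i$-class of the current world. The formula $[\pi]\varphi$ holds at $s$ if $\mathcal M|_w,s\models\varphi$ for every $w$ that matches $\pi$ and that $s$ survives. Its dual is $\langle\pi\rangle\varphi$. In particular, $\langle a\rangle\top$ says that $a$ can be observed next.

**Model checking.** $\mathrm{MC}_k(L)$ is the problem of deciding $\mathcal M,s\models\varphi$ when the expectations are given by $k$-query automata. Its restriction to positive one-query automata is $\mathrm{MC}_1^+(L)$.

If $L$ is regular and $k$ is fixed, a product construction turns a $k$-query automaton into an NFA of polynomial size. The upper bound in [1] is proved for NFAs, so $\mathrm{MC}_k(L)$ is then in PSPACE.

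## 3 Complexity results

Below, a *fixed formula* depends only on $\Delta$.

**Theorem 1.** *For every non-regular $L$, the problem $\mathrm{MC}_1(L)$ is EXPSPACE-hard under polynomial-time many-one reductions, even for one-world models and a fixed formula. Consequently, $\mathrm{MC}_1(L)$ is in PSPACE iff $L$ is regular.*

The consequence is unconditional, by the space hierarchy theorem.

**One query gives doubly exponential counters.** A non-regular language has words of every depth. A POL formula can require that arbitrarily many marked subwords of an observation are all equivalent to a given word $x$. Each then has length at least $\|x\|$.

This bounds lengths only from below. However, two subwords of length at least $N$ and total length $2N$ both have length exactly $N$. Thus a procedure that counts to $N$, together with a word of depth $N$, implements exact counters of capacity $N$. Two such counters count to $N^2$, and they share the same underlying procedure. After $n$ stages the capacity is $2^{2^n}$.

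The reduction cannot compute words of the required depths, because it knows nothing about $L$. The formula guesses them and checks each depth with the counters built at earlier stages.

**Undecidability with one positive query.** If $L$ is not periodic, the powers of a single word can represent numbers.

**Theorem 2.** *If $L$ is not periodic, then $\mathrm{MC}_1^+(L)$ is undecidable, even for one-world models and a fixed formula.*

There are two difficulties. Positive queries let us enforce many inclusions between residues, but not directly many equalities. Also, a sequence of residues $L\backslash xy^m$ may cycle with an unknown period. We test each error with both signs, and use a simulation that is sound modulo any period.

**Undecidability with two queries.** A second tape removes the assumption on periodicity. It also suffices to ask the basic planning question: can the agent ever come to know $p$?

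**Theorem 3.** *For every non-regular $L$, the problem $\mathrm{MC}_2(L)$ is undecidable, even for the formula $\langle\Sigma^*\rangle Kp$ on models with one agent and two worlds, one of which has a regular expectation.*

**The periodic case cannot be avoided.** One might try to derive Theorem 1 by first extracting a non-periodic language from $L$ or its complement. This is not always possible.

**Proposition 4.** *There is a non-regular $L$ for which every language accepted by a one-query automaton is periodic.*

## 4 Application

**Example 1 (Comparing phases).** Let $L=\{g^ir^j\mid i\le j\}$. The powers of $g$ have distinct residues. By Theorem 2, letting expectations make one positive query to $L$ makes verification undecidable.

**Example 2 (Returning to base).** Let $L$ consist of the closed walks on the infinite grid, written over the four directions. The powers of any one direction have distinct residues, so Theorem 2 applies again.

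**Example 3 (Unpredictable patrols).** Let $L$ be the set of square-free words over the four directions. It is infinite [17] and none of its words can be pumped, so it is not regular. It is periodic, since for non-empty $y$ neither $y^2$ nor $y^3$ occurs in a word of $L$. Theorem 1 gives EXPSPACE-hardness with one query, and Theorem 3 gives undecidability with two.

**Context-free expectations.** Jančar and Šíma [12] prove the following for every non-regular deterministic context-free $L$. There are words $v,x,w,y,z$, and a language $L'$ equal to $L$ or its complement, such that for $m,n>0$,
$$\bigl(vx^mwy^{n-1}z\notin L'\ \text{ and }\ vx^mwy^nz\in L'\bigr)\iff m=n.$$
Hence $L$ is not periodic. By Theorem 2, every non-regular deterministic context-free language generates a full trio with undecidable POL model checking.

**A restriction that preserves decidability.** The freedom to choose what is written on the tape matters. Suppose all expectations are visibly pushdown languages over one common partition of the alphabet [13]. After determinisation, their product is a single pushdown system. Survival of a world and the observation modalities are then definable in monadic second-order logic over its configuration graph, and each $K_i$ is a finite conjunction. Model checking is therefore decidable by [14].

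## 5 Related work

**Public observation logic.** POL was introduced in [2], and its model checking problem was classified in [1]. The later papers [3, 4] study satisfiability and retain regular expectations. We know of no earlier lower bound for POL that applies to every non-regular language.

**Arbitrary non-regular languages.** The closest result is due to Zetzsche, Kuske and Lohrey [5]. They show that Boolean operations and rational transductions generate the arithmetical hierarchy from any non-regular language. They derive a corresponding result for modal logic on a fixed rational Kripke frame. The use of Myhill–Nerode classes as a source of counters comes from their work.

Their setting allows further transductions to be applied after Boolean operations. Here transductions are applied only to form the expectations, and POL modalities can only extend the observation. Theorems 1 and 2 show that this single layer, with a single query per run, already causes hardness. Non-regular languages inside temporal operators, rather than inside models, are studied in [15].

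**Techniques.** Repeated squaring with a shared subroutine is Lipton's idea [6]. Our contribution in Theorem 1 is to implement it with nothing but depths of words in an unknown language, and to certify those depths within the formula. The description of invalid computations by a small NFA is from [8].

Encoding errors as deviations in output length, as in Theorem 2, follows work on transducers and weighted automata [9, 10]. Theorem 3 combines a standard Ramsey argument with the kind of position matching used for register automata [11].

## 6 Conclusion

For expectations with one yes/no query to a fixed language, the PSPACE bound of [1] holds exactly when that language is regular. With two queries, regularity is also the exact condition for decidability.

We prove no upper bound matching Theorem 1, and do not determine whether one yes/no query always gives undecidability. We also do not determine whether Theorem 1 holds for positive queries alone.

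# Appendix

## A Model checking with one query is EXPSPACE-hard

Let $L$ be non-regular and put $N_j=2^{2^j}$. We reduce from the following EXPSPACE-hard problem [7, 6]. The input is a deterministic three-counter Minsky machine $C$ and a number $n$ in unary. The question is whether $C$, started with zero counters, halts without any counter exceeding $N_n$.

**Lemma 5.** *For every $N$ there is a word $x$ with $|x|=\|x\|=N$.*

*Proof.* There are infinitely many classes, so some class has a shortest word of length at least $N$. Write that word as $xz$ with $|x|=N$. If $x'\equiv x$ were shorter than $x$, then $x'z\equiv xz$ would be shorter than $xz$. ∎

### A.1 Counting with meters

A *controller* is a nondeterministic Turing machine with a polynomially bounded work tape and polynomially many *meters*. Each meter has a *level* in $\{0,\dots,n\}$. A transition may *tick* or *close* one meter.

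The *load* of a meter is the number of ticks since it was last closed, or since the start. The controller cannot inspect loads. Constraints on them will be imposed from outside.

We define procedures $\mathsf{Loop}_j$, intended to execute a supplied body for exactly $N_j$ rounds. The body only ticks level-$j$ meters and updates finite memory. The procedure $\mathsf{Loop}_0$ executes its body twice.

Given $\mathsf{Loop}_j$, we implement a *level-$j$ counter* by two pairs of level-$j$ meters, one current and one spare. The counter *holds* $c\in[0,N_j]$ when the current pair has loads $(c,N_j-c)$ and the spare pair has loads $(0,0)$.

**Create.** Starting with all four loads zero, call $\mathsf{Loop}_j$ and tick the second current meter in every round. If there are $N_j$ rounds, the counter now holds $0$.

**Read.** Call $\mathsf{Loop}_j$ and nondeterministically divide its rounds into an initial and a final phase, either possibly empty. Tick the second current meter in each initial round, and the first current meter in each final round. Then close both.

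Suppose the counter held $c$, the call had $N_j$ rounds, and the initial phase had $e$ rounds. The loads at closing are
$$N_j+(c-e)\qquad\text{and}\qquad N_j-(c-e).\tag{1}$$
Both are at least $N_j$ iff $e=c$, and in that case both equal $N_j$.

Finite memory suffices to record whether $e=0$, and whether $e=N_j-1$. The latter means that the final phase has exactly one round.

**Write.** During a read, also tick the first spare meter in the first $e'$ rounds and the second spare meter in the remaining rounds. Afterwards exchange the roles of the pairs.

By guessing both switching points and checking their positions, the controller can enforce any one of $e'=e$, $e'=e+1$, $e'=e-1$ or $e'=0$. If the choice depends on a test of $e$, it guesses the outcome and verifies it afterwards. Wrong guesses and impossible updates abort the run. A read without a write *disposes* of the counter, leaving all four loads zero.

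**The next loop.** $\mathsf{Loop}_{j+1}$ creates two level-$j$ counters of its own and treats them as a two-digit number in base $N_j$. It alternately executes its body and increments this number, until the number wraps around to zero. It then disposes of both counters.

Bodies never call loops, so at most one call of each $\mathsf{Loop}_j$ is active at any time. The procedures therefore need $O(n)$ meters and polynomial work space.

**Lemma 6.** *Consider a call of $\mathsf{Loop}_j$ made when all meters of levels below $j$ have load zero.*

*(a) Suppose the call is completed, and every meter of level $i<j$ has load at least $N_i$ whenever it is closed during the call. Then the call has exactly $N_j$ rounds and leaves these meters with load zero.*

*(b) The choices made outside the body can be resolved so that the call is completed and each such closing load is exactly $N_i$.*

*Proof.* Both claims are immediate for $j=0$. Assume them for $j$ and consider $\mathsf{Loop}_{j+1}$.

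For (a), the induction hypothesis applies in turn to each inner call of $\mathsf{Loop}_j$, so each has $N_j$ rounds. Both counters initially hold $0$. By (1), every read has $e=c$, so every test and update is correct. The two-digit number wraps around after $N_j^2=N_{j+1}$ rounds. Disposal restores the zero loads.

For (b), choose $e=c$ in every read, guess all tests correctly, and use (b) for the inner calls. ∎

### A.2 Certifying the depths

We use two controllers.

- The **simulator** creates three level-$n$ counters and simulates $C$ on them. If $C$ halts, it disposes of the counters and accepts.
- The **refuter** chooses $j\le n$ and calls $\mathsf{Loop}_j$. It ticks a separate level-$j$ meter in a proper, possibly empty, subset of the rounds. It then closes that meter and accepts.

Every accepting run of the simulator reads a counter at every level. Indeed, disposal is a read at level $n$, and every completed $\mathsf{Loop}_{j+1}$ reads at level $j$.

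A *decorated run* attaches a letter of $\Delta$ to each tick. When a meter is closed, it *spells* the word attached to its ticks since its previous closing, or since the start.

The run *respects* a tuple $\bar x=(x_0,\dots,x_n)$ if every word spelled at level $j$ is equivalent to $x_j$. In such a run, every level-$j$ closing load is at least $\|x_j\|$.

**Lemma 7.** *$C$ halts within the bound $N_n$ iff some tuple $\bar x$ is respected by an accepting decorated run of the simulator and by no accepting decorated run of the refuter.*

*Proof.* Suppose $C$ halts within the bound. By Lemma 5, choose $x_j$ with $|x_j|=\|x_j\|=N_j$. By Lemma 6 and (1), the simulator has an accepting run in which every level-$j$ closing load is $N_j$. Decorate it so that each such closing spells $x_j$.

If an accepting run of the refuter respected $\bar x$, its call of $\mathsf{Loop}_j$ would have $N_j$ rounds by Lemma 6(a). Its last closing would spell a word equivalent to $x_j$ of length less than $N_j$. This is impossible.

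Conversely, let $\bar x$ be as in the statement, and fix an accepting simulator run that respects it. We prove $\|x_j\|=N_j$ by induction on $j$. Assume this for all $i<j$.

- Suppose $\|x_j\|<N_j$. The refuter can choose $j$ and run $\mathsf{Loop}_j$ as in Lemma 6(b). At each level $i<j$ it spells a shortest word equivalent to $x_i$. On its separate meter it spells a shortest word equivalent to $x_j$. This accepting run respects $\bar x$, a contradiction.
- Suppose $\|x_j\|>N_j$. By Lemma 6(a), all calls of $\mathsf{Loop}_j$ in the simulator run have $N_j$ rounds. At the first level-$j$ read, the counter holds $0$, so (1) applies. One of the two closing loads is at most $N_j<\|x_j\|$, again a contradiction.

Thus all depths are correct. By Lemma 6(a) and (1), every read in the simulator run is correct. That run follows a halting computation of $C$ within the bound. ∎

### A.3 The model and the formula

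Put $\Theta=\Delta\cup\{0,1\}$. The *transcript* of a decorated run is a word over $\Theta$ made of blocks of equal polynomial length. Each block contains binary codes of a controller configuration and of the transition taken, followed by a letter of $\Delta$. That letter matters only if the transition is a tick. Loads are not part of configurations.

For either controller, a polynomial-size NFA accepts the words that are **not** transcripts of accepting runs. As in [8], it guesses a formatting error, an incorrect first or last block, or a local inconsistency within a block or between consecutive blocks.

The model has one world. Its expectation contains all words
$$x_0\#\cdots x_n\#\ \mu\ \rho\ \dagger\ v\ 1^j,\tag{2}$$
where $x_i,v\in\Delta^*$, $\rho\in\Theta^*$ and $0\le j\le n$. The letter $\mu\in\{\mathsf{sim},\mathsf{ref}\}$ names a controller.

It also contains the following extensions of (2) by the letters $\mathsf{yes}$ and $\mathsf{no}$. If $\rho$ is not an accepting transcript of controller $\mu$, both extensions are present. Otherwise, let $W_j$ consist of $x_j$ and all words spelled at level $j$ in $\rho$. Then:

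- the extension by $\mathsf{yes}$ is present iff $tv\in L$ for some $t\in W_j$;
- the extension by $\mathsf{no}$ is present iff $tv\notin L$ for some $t\in W_j$.

A one-query automaton for this expectation can be built in polynomial time. The words (2) and the invalid transcripts need no query. For the remaining extensions, the automaton guesses $j$. It either copies $x_j$ to its tape, or guesses a level-$j$ meter and copies one word spelled by that meter. It then copies $v$, checks the suffix $1^j$, and requires the answer named by the last letter. The behaviour of this branch on invalid transcripts is irrelevant, since both extensions are already present.

Define
$$\mathit{ok}=[\Delta^*1^*]\,\neg\bigl(\langle\mathsf{yes}\rangle\top\wedge\langle\mathsf{no}\rangle\top\bigr).$$
After observing (2) up to $\dagger$, this formula holds iff $\rho$ is an accepting transcript and, for each $j$, no $v$ distinguishes two words of $W_j$. Equivalently, $\rho$ describes an accepting run that respects $\bar x$.

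Finally, let
$$\varphi_1=\langle(\Delta+\#)^*\rangle\Bigl(\langle\mathsf{sim}\,\Theta^*\dagger\rangle\,\mathit{ok}\ \wedge\ [\mathsf{ref}\,\Theta^*\dagger]\,\neg\mathit{ok}\Bigr).$$
The first conjunct can hold only if the outer diamond has chosen a complete list $x_0\#\cdots x_n\#$. Hence $\varphi_1$ expresses exactly the condition in Lemma 7. Both $\varphi_1$ and the alphabet depend only on $\Delta$. This proves Theorem 1. ∎

## B Model checking is undecidable for non-periodic languages

Choose $y$ whose powers are pairwise distinguished by contexts. We reduce from the halting problem for deterministic two-counter machines started at zero [16].

### B.1 A simulation that is sound modulo any period

We rewrite the machine as a nondeterministic program over registers $r_1,r_2,c,h$, with values in $\mathbb N$. The register $c$ has an arbitrary initial value and never changes. Define the routine
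$$\mathsf{Nonzero}(r):\quad h:=0;\quad\text{repeat }h:=h+r\text{ any number of times};\quad\text{test }h=c.$$
The program first sets $r_1$ and $r_2$ to zero. It then translates instructions as follows.

- An increment becomes $r:=r+1$ followed by $\mathsf{Nonzero}(r)$.
- The zero branch of a conditional tests $r=0$.
- The other branch runs $\mathsf{Nonzero}(r)$ and then $r:=r-1$.

Each edge of the program thus carries linear equations between old and new values, including equations for unchanged registers. Their coefficients and constant terms lie in $\{-1,0,1\}$.

A *script* lists a path from the start to the halting location, with arbitrary register values at each visited location. Values are written in unary, and edges have non-empty unary names. Scripts form a regular language over a fixed alphabet disjoint from $\Delta$.

Each occurrence of an equation in a script has a *defect*: its left side minus its right side. Let $c_0$ denote the first listed value of $c$.

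**Lemma 8.** *(a) If the machine halts, some script has all defects zero and $c_0>0$.*

*(b) Suppose that, for some script and some integer $p\ge0$, all defects lie in $p\mathbb Z$ and $c_0\notin p\mathbb Z$. Then the machine halts.*

*Proof.* For (a), let $B\ge1$ bound the counters in the halting computation and take $c_0=B!$. Every non-zero counter value divides $c_0$, so every required call of $\mathsf{Nonzero}$ can succeed.

For (b), work modulo $p$, where $p=0$ means working in $\mathbb Z$. The register $c$ remains non-zero. Passing $\mathsf{Nonzero}(r)$ shows that $c$ is a multiple of $r$, so $r$ is non-zero.

By induction on the simulated instructions, $r_1$ and $r_2$ are congruent to the true counter values, and those values are below $p$ if $p>0$. Indeed, an increment from $p-1$ would fail the following call of $\mathsf{Nonzero}$. Both branches of each conditional therefore test the true value correctly. So the script follows the machine to its halting location. ∎

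### B.2 The model and the formula

The single world expects all words $x\rho\dagger v$, where $x,v\in\Delta^*$ and $\rho$ is a script. Put $m=|\rho|$. The world also expects the extension of this word by:

- $\mathsf e_0$, if $xy^mv\in L$;
- $\mathsf e_1$, if $xy^{m+d}v\in L$ or $xy^{m-d}v\in L$ for some defect $d$ of $\rho$;
- $\mathsf e_2$, if $xy^{m+c_0}v\in L$.

This language has a positive one-query automaton, which copies $x$ and $v$ and writes a power of $y$ in between. To write $y^{m\pm d}$, it guesses an equation occurrence and a sign. For each script letter it writes $\varepsilon$, $y$ or $y^2$, according to whether that letter contributes $-1$, $0$ or $1$ to $\pm d$. One letter of the edge name accounts for the constant term. In particular, $|d|\le m$. The powers $y^m$ and $y^{m+c_0}$ are written in the same way.

Take
$$\varphi_2=\langle\Sigma^*\dagger\rangle\Bigl([\Delta^*]\bigl(\langle\mathsf e_1\rangle\top\to\langle\mathsf e_0\rangle\top\bigr)\ \wedge\ \langle\Delta^*\rangle\neg\bigl(\langle\mathsf e_0\rangle\top\leftrightarrow\langle\mathsf e_2\rangle\top\bigr)\Bigr).$$
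Write $R_k=L\backslash xy^k$. Then $\varphi_2$ says that, for some $x$ and some script $\rho$,
$$R_{m+d}\cup R_{m-d}\subseteq R_m\ \text{ for every defect }d,\qquad R_{m+c_0}\neq R_m.\tag{3}$$

If the machine halts, take the script from Lemma 8(a). Some context distinguishes $y^m$ from $y^{m+c_0}$. Taking its left part as $x$ gives (3).

Conversely, assume (3) and let $d$ be a defect. Taking residues by $y^{|d|}$ in $R_{m-|d|}\subseteq R_m$ gives $R_m\subseteq R_{m+|d|}$. Hence $R_{m+|d|}=R_m$.

Since $R_k$ determines $R_{k+1}$, the set $\{e\ge0\mid R_{m+e}=R_m\}$ equals $p\mathbb N$ for some $p\ge0$. Every defect lies in $p\mathbb Z$, and $c_0$ does not. By Lemma 8(b), the machine halts. This proves Theorem 2. ∎

## C Model checking with two queries is undecidable

Let $\chi$ be the characteristic function of the non-regular language $L$.

**Lemma 9.** *There are words $u_i,v_i$ for $i\ge1$, and bits $\alpha,\beta$, such that*
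$$\chi(u_iv_j)=\begin{cases}\beta&i<j,\\ \alpha&i=j,\\ 1-\alpha&i>j.\end{cases}$$

*Proof.* Let $U_0$ be an infinite set of pairwise inequivalent words. Choose $v_k$ distinguishing two words of $U_{k-1}$. It splits $U_{k-1}$ into two non-empty parts. Let $U_k$ be an infinite part, and choose $u_k$ in the other.

Then $\chi(u_iv_k)\ne\chi(u_kv_k)$ for all $i>k$. Pass to a subsequence on which the diagonal is constant. Finally, apply Ramsey's theorem to the pairs $i<j$. ∎

We reduce from the following tiling problem, undecidable by the usual encoding of halting computations. Given a finite set of Wang tiles, can some non-empty rectangle be tiled with an entirely white boundary?

A *cell* is a word $\tau\,u\,\#\,v\,\#$, where $\tau$ is the binary code of a tile or of a dummy symbol, and $u,v\in\Delta^*$. A *row* is a non-empty sequence of tile cells followed by one dummy cell.

Let $G$ be the regular set of non-empty sequences of rows that satisfy the horizontal and boundary constraints. Equal row lengths and vertical matching are not yet required.

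Write $A^+$ for the right neighbour of a cell $A$ in its row. For $B$ in the row after that of $A$, put $R(A,B)=\chi(u_Av_B)$. If $A$ is a tile cell, call $A$ and $B$ *aligned* when
$$R(A,B)=\alpha\quad\text{and}\quad R(A^+,B)=1-\alpha.$$
A word of $G$ is *faulty* if two consecutive rows contain cells $A,B$ satisfying one of these conditions:

1. They are the first cells of their rows and are not aligned.
2. Both are tile cells and $R(A,B)\ne R(A^+,B^+)$.
3. They are aligned, but $B$ is a dummy, or their tiles do not match vertically, or exactly one of $A^+,B^+$ is a dummy.

Each condition involves two values of $R$. A two-query automaton can guess the cells, write the two words and check the fault.

Suppose a tiling exists. Put the words $u_i,v_i$ from Lemma 9 in the $i$th cell of every row, including dummy cells. Then cells are aligned exactly when they lie in the same column. Moreover, $R$ is unchanged when both cells move one step right. So there is no fault.

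Conversely, take a word of $G$ without faults. The first cells of consecutive rows are aligned. Whenever $A,B$ are aligned, the absence of fault 3 shows that their tiles match, and that the two rows either both end or both continue. If they continue, the absence of fault 2 for $(A,B)$ and $(A^+,B)$ shows that $A^+,B^+$ are aligned. Thus the word describes a tiled rectangle.

Take two indistinguishable worlds $s,t$, with $p$ true only at $s$, and set
$$\mathit{Exp}(s)=G\dagger,\qquad \mathit{Exp}(t)=(\Sigma\setminus\{\dagger\})^*\cup\{w\dagger\mid w\in G\text{ is faulty}\}.$$
An observation keeps $s$ and eliminates $t$ iff it is $w\dagger$ for some $w\in G$ without faults. Hence $\langle\Sigma^*\rangle Kp$ holds at $s$ iff a tiling exists. This proves Theorem 3. ∎

## D A language all of whose one-query languages are periodic

Let $\omega$ be the infinite Thue–Morse word over $a<b$. It contains no cube [17]. Put
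$$L=\{uaz\mid ub\text{ is a prefix of }\omega,\ z\in\{a,b\}^*\}.$$
Thus $L$ contains the words that leave $\omega$ on the lexicographically smaller side. If $L$ were regular, its infinite set of prefix-minimal words would be regular too. Pumping one of them would put a cube in $\omega$. So $L$ is not regular.

Take a one-query automaton with $q$ states, normalised so that each transition reads at most one letter and writes at most one. Fix a non-empty input word $y$ and put $P=q!$. We show that, for all $m$ above a bound independent of $x$ and $z$, acceptance of $xy^mz$ implies acceptance of both $xy^{m+P}z$ and $xy^{m-P}z$. This gives periodicity.

**Adjusting a segment.** A run segment that reads $q^2kP$ complete copies of $y$ contains $qkP$ disjoint cycles, each reading between $1$ and $q$ copies. At least $kP$ of them read the same number of copies, and that number divides $P$. By deleting or repeating these cycles, we can change the number of copies by any multiple of $P$ between $-kP$ and $kP$.

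Fix an accepting run on $xy^mz$. Call a segment *idle* if it writes nothing, or if the output has already left $\omega$ when it begins. Adjusting an idle segment does not change the answer to the query. We are therefore done if an idle segment reads $q^2P$ of the $m$ copies of $y$.

**The remaining case.** Suppose there is no such segment, and put $D=qP|y|$. For large $m$, the run writes $3D+1$ letters within a bounded initial number of copies of $y$. Its output is still a prefix of $\omega$ at that point.

Consider the moments just after the first $D+1$ of these letters. Two of them have the same state and the same input position modulo $P|y|$. The cycle between them reads a bounded multiple of $P|y|$ letters and writes a word $w$ with $1\le|w|\le D$.

Write $\omega=uw\omega'$, where $u$ is the output before this cycle. The words $\omega'$ and $w\omega'$ differ within their first $2|w|$ letters, since otherwise $w^3$ would occur in $\omega$. Consequently, $u\omega'$ and $uww\omega'$ lie on opposite sides of $\omega$ in lexicographic order.

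After the cycle, the run writes at least $2D$ further letters of $\omega'$. Hence deleting the cycle and doubling it make the output leave $\omega$ on opposite sides, within a bounded number of copies of $y$. Choose the modification that gives the answer required by the final state.

This changes $m$ by a bounded multiple of $P$, and makes the rest of the run idle. For large $m$, we can adjust that remainder to obtain exactly $m+P$ or $m-P$ copies. This proves Proposition 4. ∎
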